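\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}

\title{Equitable row-column factorial designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A row-column factorial design places the treatments of a replicated full factorial design in an $m\times n$ array. It is \emph{regular} if the levels of each factor are equally frequent in every row and column, which forces the number of levels to divide both $m$ and $n$. We ask what can be done when it does not. Call the design \emph{equitable} if, in every row and column, the frequencies of the levels of each factor differ by at most one.

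Let $k,q\geq 2$ and $2\leq m\leq n$. We show that an equitable $m\times n$ design with $k$ factors at $q$ levels exists if and only if (a) $q^k\mid mn$; (b) $(k,q,m,n)\neq(2,6,6,6)$; and (c) $4\mid n$ if $k=q=m=2$. The exceptions are exactly those found by Rahim and Cavenagh (2021) for regular designs. We prove the theorem for arrays of any dimension, with hyperplanes in place of rows and columns. There are no exceptions when at least three sides exceed $1$.

For $k\geq2$ factors with different numbers of levels $q_1,\dots,q_k$, we give necessary and sufficient conditions whenever the array is square or every $q_i$ divides $n$. In particular, an equitable $n\times n$ design exists whenever $q_1\cdots q_k\mid n^2$, unless it would be a pair of orthogonal Latin squares of order $2$ or $6$.
\end{abstract}

{\bf Keywords}: Row-column factorial design, blocking factor, equitable rectangle, mixed levels, $F$-hyperrectangle.

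\section{Introduction}

Throughout, $[q]$ stands for $\{0,1,\dots,q-1\}$, which we identify with $\Z_q$ when convenient. Suppose that four varieties of a plant are to be tested under three fertiliser rates and three watering regimes, on a bench holding six rows of six pots. The $36$ treatments could be laid out as follows.

\begin{table}[H]
\centering
\begin{tabular}{cccccc}
000&012&121&200&212&321\\
011&120&002&211&320&202\\
122&001&010&322&201&210\\
300&312&221&100&112&021\\
311&220&302&111&020&102\\
222&301&310&022&101&110
\end{tabular}
\caption{An equitable design of type $E(6,6;4,3,3)$.}
\end{table}

Each fertiliser rate and each watering regime occurs twice in every row and column. The varieties cannot be balanced exactly, since $4$ does not divide $6$. However, each occurs once or twice in every row and column, which is as even as arithmetic allows.

Formally, let $\bn=(n_1,\dots,n_d)$ and $N=n_1\cdots n_d$. Consider an array $F$ with cells $\omega\in[n_1]\times\dots\times[n_d]$ and entries
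\[
F(\omega)=(F_1(\omega),\dots,F_k(\omega))\in[q_1]\times\dots\times[q_k].
\]
The functions $F_i$ are the \emph{factors} and their values are the \emph{levels}. The array is a \emph{factorial design} if all $q_1\cdots q_k$ vectors occur equally often. A \emph{$j$-layer} consists of the $N/n_j$ cells with a given $j$th coordinate. When $d=2$ the $1$-layers are the rows and the $2$-layers are the columns; in general each of the $d$ directions is a blocking factor.

A factor is \emph{balanced} on a set of cells if its levels occur equally often there, and \emph{equitable} on that set if their frequencies differ by at most one. A factorial design is \emph{equitable}, or of \emph{type} $E(\bn;q_1,\dots,q_k)$, if every factor is equitable on every layer. If all $q_i$ equal $q$ we write $E_k(\bn;q)$. If moreover $q$ divides every $N/n_j$, then every factor is balanced on every layer. Such a design is \emph{regular}, and we write $I_k(\bn;q)$ as in \cite{RC}.

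We begin with what is known about regular designs. Factorial experiments with two blocking factors go back to Yates \cite{Yates}, and John and Lewis \cite{JL} generated such designs cyclically. Godolphin \cite{God} settled the existence of $I_k(m,n;2)$ when $m$ and $n$ are powers of $2$. Pairs of orthogonal frequency rectangles, that is, arrays of type $I_2(m,n;q)$, were constructed by Federer, Hedayat and Mandeli \cite{FHM}. They include the orthogonal Latin squares of Bose, Shrikhande and Parker \cite{BSP}. Rahim and Cavenagh completed the classification for $d=2$, and went on to study higher strength in \cite{RC2}.

\begin{theorem}[\cite{RC}]\label{thm:RC}
Let $k,q\geq2$ and $m\leq n$. An array of type $I_k(m,n;q)$ exists if and only if $q\mid m$, $q\mid n$ and $q^k\mid mn$, except that there is none when $k=q=m=2$ and $n\equiv2\pmod4$, or when $k=2$ and $q=m=n=6$.
\end{theorem}

Only the condition $q^k\mid mn$ is needed for the treatments to fill the array. It is thus natural to ask whether a factorial design that fills an array can always be arranged in it equitably. Our main result is that, for a common number of levels, the exceptions above are the only obstacles, whatever the shape and dimension of the array.

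\begin{theorem}\label{thm:main}
Let $k,q\geq2$ and $2\leq n_1\leq\dots\leq n_d$. An array of type $E_k(n_1,\dots,n_d;q)$ exists if and only if $q^k\mid n_1\cdots n_d$, except that there is none when:
\begin{enumerate}
\item[i.] $d=k=q=n_1=2$ and $n_2\equiv2\pmod4$;
\item[ii.] $d=k=2$ and $q=n_1=n_2=6$.
\end{enumerate}
\end{theorem}

Allowing $d>2$ is useful even for ordinary squares. By exchanging the roles of cells and treatments, we obtain the following result for arbitrary numbers of levels.

\begin{theorem}\label{thm:square}
Let $d,k\geq2$ and $q_1,\dots,q_k\geq2$. A $d$-dimensional array of type $E(n,\dots,n;q_1,\dots,q_k)$ exists if and only if $q_1\cdots q_k\mid n^d$, except that there is none when $d=k=2$ and $q_1=q_2=n\in\{2,6\}$.
\end{theorem}

From this we deduce a mixed-level form of Theorem \ref{thm:RC}, in which the numbers of levels need only divide one side.

\begin{theorem}\label{thm:oneside}
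Let $k\geq2$ and let $q_1,\dots,q_k\geq2$ be divisors of $n$. An array of type $E(m,n;q_1,\dots,q_k)$ exists if and only if $q_1\cdots q_k\mid mn$, except that there is none when:
\begin{enumerate}
\item[i.] $\min\{m,n\}=2$, $m\equiv n\equiv2\pmod4$ and two of the $q_i$ equal $2$;
\item[ii.] $k=2$ and $m=n=q_1=q_2=6$.
\end{enumerate}
\end{theorem}

The closest earlier work without divisibility conditions concerns two factors in a single replicate. An array of type $E(m,n;q_1,q_2)$ with $mn=q_1q_2$ is a pair of \emph{orthogonal generalized equitable rectangles}. These were introduced by Stinson \cite{Stin} in connection with cryptographic mix functions. Following work of Guo and Ge \cite{GG}, their existence was settled by Cao, Dinitz, Kreher, Stinson and Wei \cite{Cao}: up to symmetry, the only exceptions are $(2,2;2,2)$, $(2,3;2,3)$, $(3,4;3,4)$ and $(6,6;6,6)$. Asplund and Keranen \cite{AK} studied larger pairwise orthogonal sets with $mn=q^2$. Our theorems overlap with \cite{Cao} when $d=k=2$ and each treatment occurs once, but our proofs do not use that result. We do not settle mixed levels in an arbitrary rectangle, beyond the cases in Theorems \ref{thm:square} and \ref{thm:oneside}.

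In higher dimensions, the factors of a regular design are mutually orthogonal $F$-hyperrectangles in the sense of Cheng \cite{Cheng}, with the stronger property that all $k$ of them are jointly uniform. An equitable design can also be read as $d$ edge-colourings of a replicated complete $k$-partite $k$-uniform hypergraph. Every colour class is almost regular on each part, and every combination of $d$ colours occurs on exactly one edge. Single colourings of this kind are the subject of Baranyai's multipartite theorem \cite{Bar} and of its recent refinement by Bahmanian and Suda \cite{BS}.

In Section 2 we give a construction that builds an equitable design from a smaller regular one. Section 3 supplies regular designs over finite fields. Theorem \ref{thm:main} is proved for $k=2$ in Section 4 and for $k\geq3$ in Section 5. Theorems \ref{thm:square} and \ref{thm:oneside} are proved in Section 6. In all three theorems, the necessity of the conditions follows from the definition and Theorem \ref{thm:RC} (after deleting the other factors, in case (i) of Theorem \ref{thm:oneside}). We therefore prove only existence.

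\section{Recursive constructions}

From now on we allow sides and numbers of levels equal to $1$, and we label coordinates and levels by any convenient sets. A layer in a direction of length $1$ is the whole array, so such directions may be inserted or deleted freely. For a given $k\geq2$, call $(\bn;q)$ \emph{admissible} if $q^k\mid N$ and $q\mid N/n_j$ for all $j$.

A \emph{transversal} in an array of type $I_k(\bn;q)$ is a set of $q$ cells on which every factor is balanced. The array is \emph{resolvable in direction $j$} if every $j$-layer can be partitioned into transversals. It is \emph{nearly resolvable} if this holds in all directions with at most one exception. The constant array, of type $I_k(\bn;1)$, is resolvable in every direction.

\begin{lemma}\label{lem:konig}
An array of type $I_2(\bn;q)$ is resolvable in every direction.
\end{lemma}

\begin{proof}
The entries in a layer are the edges of a regular bipartite multigraph on two copies of $[q]$. By K\"onig's theorem, this decomposes into perfect matchings.
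\end{proof}

\begin{lemma}\label{lem:group}
Partition the directions $1,\dots,d$ into groups, and let $\mathbf m$ list the products of the $n_j$ over the groups. An array of type $I_k(\mathbf m;q)$ yields one of type $I_k(\bn;q)$. If the former is resolvable in every direction, so is the latter.
\end{lemma}

\begin{proof}
Regard each coordinate of the given array as a tuple of new coordinates. Every new layer is a disjoint union of old layers.
\end{proof}

The next lemma is the Kronecker product of \cite{RC}, with resolvability recorded.

\begin{lemma}\label{lem:prod}
Arrays of types $I_k(\bn;q)$ and $I_k(\bn';q')$ yield one of type $I_k(n_1n_1',\dots,n_dn_d';qq')$, resolvable in each direction in which both of them are.
\end{lemma}

\begin{proof}
Give factor $i$ the level $(F_i(\omega),F_i'(\omega'))$ in cell $(\omega,\omega')$. The result is a factorial design, its layers are products of layers, and a product of transversals is a transversal.
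\end{proof}

\subsection{Shifted copies}

Taking a product multiplies any imbalance in a layer, so Lemma \ref{lem:prod} fails for equitable designs. The next construction replaces it. We develop an array along the all-ones vector $\one$, as in the usual method of differences, and shift the copies so that their imbalances cancel. Shifting by multiples of $\one$ leaves the differences between factors unchanged. This is what lets us correct all directions at once and still obtain a factorial design.

Fix positive integers $a_1,\dots,a_d$, and let $D_j$ be the set of vectors in $\Z_{a_j}^k$ with first coordinate $0$. Every vector of $\Z_{a_j}^k$ is uniquely of the form $\delta_j+h_j\one$ with $\delta_j\in D_j$ and $h_j\in\Z_{a_j}$. In an array whose $j$th coordinate is $(\delta_j,x_j)\in D_j\times[n_j']$, we write cells as $\omega=(\delta,x)$. The cells with a given $\delta=(\delta_1,\dots,\delta_d)$ form a \emph{box}.

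\begin{theorem}\label{thm:shift}
Let $H$ be an array of type $I_k(a_1^{k-1}n_1',\dots,a_d^{k-1}n_d';c)$ in which every box is a factorial design. Suppose that either
\begin{enumerate}
\item[(A)] $H$ is resolvable in every direction; or
\item[(B)] $H$ is resolvable in every direction except $j_0$, and $H(\delta,x)$ does not depend on $\delta$.
\end{enumerate}
Then there is an array of type $E_k(a_1^kn_1',\dots,a_d^kn_d';\,ca_1\cdots a_d)$.
\end{theorem}

\begin{proof}
Each level of each factor occurs the same number $R_j$ of times in each $j$-layer of $H$. For every $j$-layer, factor $i$ and level $\ell$, number the cells of the layer with $H_i=\ell$ from $0$ to $R_j-1$. Let $t_{j,i}(\omega)\in\Z_{a_j}$ be the number given to $\omega$, reduced modulo $a_j$, and put $\mathbf t_j=(t_{j,1},\dots,t_{j,k})$.

We choose the numberings as follows. If $H$ is resolvable in direction $j$, number the $R_j$ transversals of each $j$-layer and give each cell the number of its transversal. Then $\mathbf t_j(\omega)$ is a multiple of $\one$. In case (B), the $j_0$-layers with the same $x_{j_0}$ are identical, and we number them identically. Then $\mathbf t_{j_0}$ does not depend on $\delta_{j_0}$.

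The new array $F$ has cells $(\omega,h)$ with $h\in\Z_{a_1}\times\dots\times\Z_{a_d}$, and its $j$th coordinate is $(\delta_j,x_j,h_j)$. Define
\[
(G_{j,1},\dots,G_{j,k})=\delta_j+\mathbf t_j(\omega)+h_j\one,\qquad
F_i(\omega,h)=(H_i(\omega),G_{1,i},\dots,G_{d,i}).
\]

Consider a $j$-layer of $F$, so that $\delta_j$, $x_j$ and $h_j$ are fixed, and a level $(\ell,g_1,\dots,g_d)$ of $F_i$. For each $\omega$, the equations $G_{l,i}=g_l$ with $l\neq j$ determine the remaining $h_l$ uniquely. The frequency of this level therefore equals the number of cells $\omega$ in the corresponding layer of $H$ with
\[
H_i(\omega)=\ell\quad\text{and}\quad t_{j,i}(\omega)=g_j-h_j-\delta_{j,i}.
\]
This number is $\lfloor R_j/a_j\rfloor$ or $\lceil R_j/a_j\rceil$. Hence $F_i$ is equitable on the layer.

Finally we count the cells with a given entry. Let $\lambda=n_1'\cdots n_d'/c^k$. The entry prescribes $H(\omega)$ and each vector $\delta_j+\mathbf t_j(\omega)+h_j\one$. It thus determines $\delta_j$ in every resolvable direction $j$. In case (A) the box is determined, and it contains $\lambda$ cells $\omega$ with the prescribed value of $H$. In case (B) there are $\lambda$ choices of $x$ with the prescribed value of $H$. Each determines $\mathbf t_{j_0}(\omega)$, and hence $\delta_{j_0}$. In both cases there are exactly $\lambda$ choices of $\omega$, and each determines $h$ uniquely. So $F$ is a factorial design.
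\end{proof}

Taking $H$ to be a product with a constant array gives the following.

\begin{corollary}\label{cor:shift}
If there is a nearly resolvable array of type $I_k(\bn';c)$, then there is an array of type $E_k(a_1^kn_1',\dots,a_d^kn_d';\,ca_1\cdots a_d)$ for all $a_1,\dots,a_d\geq1$.
\end{corollary}

\begin{example}
Take $d=k=2$, $c=n_1'=n_2'=1$, $a_1=2$ and $a_2=3$. Write $\delta_1=(0,u)$ and $\delta_2=(0,v)$, and let $\mathbf t_1=v\one$ and $\mathbf t_2=u\one$. Relabelling $(e,f)\in\Z_2\times\Z_3$ as $3e+f$, we obtain a design in which neither side is divisible by the number of levels.
\begin{table}[H]
\centering
\begin{tabular}{ccc|ccc|ccc}
00&11&22&34&45&53&02&10&21\\
33&44&55&01&12&20&35&43&54\\ \hline
14&25&03&42&50&31&13&24&05\\
41&52&30&15&23&04&40&51&32
\end{tabular}
\caption{An array of type $E_2(4,9;6)$.}
\end{table}
\end{example}

All the parameters in Theorem \ref{thm:main} have the form produced by this construction. We write $v_p$ for the exponent of the prime $p$.

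\begin{lemma}\label{lem:core}
Let $k\geq2$ and $q^k\mid N$, and put $a_j=q/\gcd(q,N/n_j)$. Then $c=q/(a_1\cdots a_d)$ and $n_j'=n_j/a_j^k$ are integers, and $(\bn';c)$ is admissible.
\end{lemma}

\begin{proof}
Fix a prime $p$, and let $s=v_p(q)$, $e_j=v_p(n_j)$ and $e=\sum e_j\geq ks$. If $e-e_j\geq s$ for all $j$, then $p$ divides no $a_j$ and the required conditions hold at $p$.

Suppose instead that $t=e-e_j<s$ for some $j$. For $l\neq j$ we have $e-e_l\geq e_j>s$, so $p\nmid a_l$. Thus $v_p(a_j)=s-t$, $v_p(c)=t$ and
\[
v_p(n_j')=e-t-k(s-t)\geq(k-1)t\geq t.
\]
The other $n_l'$ have exponents summing to $t$. Hence $p^{kt}$ divides the product of all the new sides, and $p^t$ divides the product of any $d-1$ of them.
\end{proof}

We call $(\bn';c)$ the \emph{core} of $(\bn;q)$.

\section{Prime power constructions}

Here we construct regular designs from linear maps, as in \cite{God,RC}, choosing the maps so that the layers split into transversals. Note that a surjective linear map takes all its values equally often.

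\begin{lemma}\label{lem:field}
Let $q=p^s\geq3$ with $p$ prime, and let $k\geq2$. If $M_1,M_2\geq s$ and $M_1+M_2\geq ks$, there is an array of type $I_k(p^{M_1},p^{M_2};q)$ that is resolvable in both directions.
\end{lemma}

\begin{proof}
Choose $\theta\in\F_q\setminus\{0,1\}$ and let $\mathbf u=(\theta,1,\dots,1)\in\F_q^k$. The span of $\one$ and $\mathbf u$ over $\F_q$ has a complement of dimension $(k-2)s$ over $\F_p$. Let $\phi$ be an $\F_p$-linear map from $\F_p^{M_1-s}\times\F_p^{M_2-s}$ onto this complement. In row $(x,x')\in\F_q\times\F_p^{M_1-s}$ and column $(y,y')\in\F_q\times\F_p^{M_2-s}$, place
\[
x\one+y\mathbf u+\phi(x',y').
\]
This map is $\F_p$-linear and onto $\F_q^k$. Varying $y$ alone gives a transversal within a row, and varying $x$ alone gives one within a column.
\end{proof}

For $q=2$ a transversal is a pair of complementary vectors. If each vector occurs only once, such a pair cannot lie in both a row and a column. This is the reason for case (B) of Theorem \ref{thm:shift}.

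\begin{lemma}\label{lem:binary}
Let $k\geq3$ and let $(\bn;2)$ be admissible, with $n_j=2^{e_j}$ for all $j$. Then there is a nearly resolvable array of type $I_k(\bn;2)$.
\end{lemma}

\begin{proof}
Let $e=\sum e_j\geq k$. At least two $e_j$ are positive. We may assume that $e_1$ is the least positive one, so $e-e_1\geq2$. Identify the cells with $\F_2^e$, with $e_j$ basis vectors belonging to direction $j$.

Send a basis vector $\mathbf w$ of direction $1$ to $\one$. Send two basis vectors not of direction $1$ to $(0,1,1,\dots,1)$ and $(1,0,1,\dots,1)$. These three images are independent, so the assignment extends to a linear map onto $\F_2^k$. On a $1$-layer every factor is a non-constant affine function, and so is balanced. For $j\neq1$, the pairs $\{\omega,\omega+\mathbf w\}$ partition each $j$-layer into transversals.
\end{proof}

\begin{lemma}\label{lem:triangle}
There is an array of type $I_2(4,4,4;8)$.
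\end{lemma}

\begin{proof}
For $x,y,z\in\F_2^2$, define
\[
F_1=(x_1+y_2,\ y_1+z_2,\ z_1+x_2),\qquad F_2=F_1+(x_2,y_2,z_2).
\]
The pair $(F_1,F_2)$ determines $x_2,y_2,z_2$ and then $x_1,y_1,z_1$, so the array is a factorial design. When $x$ is fixed, the linear parts of the factors are $(y_2,y_1+z_2,z_1)$ and $(y_2,y_1+y_2+z_2,z_1+z_2)$. Both are onto $\F_2^3$. The other two directions follow by cyclic symmetry.
\end{proof}

\section{The case $k=2$}

When $k=2$ the core may be one of the exceptions of Theorem \ref{thm:RC}, even though the original parameters are not. We deal with this by using unequal boxes in Theorem \ref{thm:shift}. The next two lemmas provide them.

\begin{lemma}\label{lem:tiles}
Let $d\geq2$. Suppose that some $b_j$ is even, or $b_j\geq3$ for some $j\geq3$, or $b_1,b_2\geq3$. Then there is an array of type $I_2(2b_1,2b_2,b_3,\dots,b_d;2)$ consisting of a $b_1\times\dots\times b_d$ grid of $2\times2$ tiles, each of which contains all four vectors.
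\end{lemma}

\begin{proof}
Let $x,y\in\Z_2$ be the first and second coordinates within a tile. We fill the tiles in sets of two or three.

A \emph{couple} consists of two tiles whose grid positions differ in exactly one coordinate. If they have the same first grid coordinate, fill them with $(x+y,x)$ and $(x+y,x+1)$. Otherwise fill them with $(x+y,y)$ and $(x+y,y+1)$.

A \emph{triple} consists of distinct tiles $T_0,T_1,T_2$, where $T_0$ has the same first grid coordinate as $T_1$ and the same second grid coordinate as $T_2$. Fill them with
\[
T_0=(x,y),\qquad T_1=(x+1,x+y),\qquad T_2=(x+y,y+1).
\]
For fixed $x$, both factors are balanced on $T_0\cup T_1$ and on $T_2$. For fixed $y$, both are balanced on $T_0\cup T_2$ and on $T_1$. Layers in other directions are unions of whole tiles. Thus both factors are balanced on the intersection of any layer with a triple, and similarly with a couple.

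It remains to partition the grid. If some $b_j$ is even, split each line in direction $j$ into couples. If $b_j\geq3$ is odd and $j\geq3$, split each line in direction $j$ into one triple and couples. Otherwise the grid is $b_1\times b_2$, with $b_1,b_2\geq3$ both odd. Take the triple $(0,0),(0,1),(1,0)$, and split the $b_1-1$ tiles $(i,b_2-1)$ with $i\neq1$ into couples. An even number of tiles remains in each row of the grid, and these form couples.
\end{proof}

Small arrays with six levels have a long history; compare Finney's orthogonal partitions of Latin squares \cite{Fin} and the $6\times18$ array in \cite{RC}. We need some extra structure, and so give an explicit construction.

\begin{lemma}\label{lem:six}
(a) There is an array of type $I_2(6,2,3;6)$.

(b) For each $r\geq2$ there is an array of type $I_2(6,6r;6)$ consisting of $r$ blocks of size $6\times6$. Each block contains all $36$ vectors, and its first factor is a Latin square.
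\end{lemma}

\begin{proof}
For $u,v\in\Z_2$ and $z\in\Z_3$, define $B(u,v,z)\in\Z_6^2$ by the following table.
\begin{table}[H]
\centering
\begin{tabular}{c|ccc}
$(u,v)$&$z=0$&$z=1$&$z=2$\\ \hline
$(0,0)$&00&24&11\\
$(0,1)$&43&35&52\\
$(1,0)$&15&32&23\\
$(1,1)$&50&41&04
\end{tabular}
\caption{The array $B$.}
\end{table}
It has four properties.
\begin{enumerate}
\item The vectors $B(u,v,z)+(2h,2h)$ with $h\in[3]$ are the $36$ vectors of $\Z_6^2$.
\item For fixed $u$, each coordinate of $B$ takes every value once.
\item For fixed $v$, and also for fixed $z$, each coordinate of $B$ is even as often as it is odd.
\item The first coordinates of $B(0,v,z)$ and $B(1,v,z)$ have opposite parity.
\end{enumerate}

For (a), place $B(u,v,z)+(2h,2h)$ in cell $((u,h),v,z)$ and use the first three properties.

For (b) it suffices to treat $r=2$ and $r=3$, since arrays can be placed side by side. If $r=2$, put $(x+y,\,x+2y+b)$ in row $x\in\Z_6$ and column $y\in\Z_6$ of block $b\in\{0,1\}$. The second factor is balanced on each full row because $2y+b$ takes every value twice, and the other requirements are immediate. If $r=3$, put $B(u,v,z+b)+(2h,2h)$ in row $(v,z)$ and column $(u,h)$ of block $b\in\Z_3$. The first property shows that each block contains every vector. The second shows that the columns are balanced, and the third that the full rows are balanced. The fourth then gives the Latin property.
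\end{proof}

We can now classify the regular designs.

\begin{theorem}\label{thm:regular}
Let $k=2$ and let $(\bn;q)$ be admissible. There is an array of type $I_2(\bn;q)$ unless, after deleting sides of length $1$ and reordering, $(\bn;q)$ is $(6,6;6)$ or $(2,2r;2)$ with $r$ odd.
\end{theorem}

\begin{proof}
We may assume that $q\geq2$ and that all $n_j\geq2$. Then $d\geq2$, and by Theorem \ref{thm:RC} we may assume that $d\geq3$. For each prime $p$, take $v_p(n_j)$ \emph{$p$-tokens} in direction $j$.

If $s=v_p(q)$, we can choose $s$ disjoint pairs of $p$-tokens, with the two tokens of each pair in different directions. Indeed, if some direction has at least $s$ such tokens, pair $s$ of them with tokens in other directions; there are enough because $q\mid N/n_j$. Otherwise list the $p$-tokens by direction, and pair positions $i$ and $i+s$ for $1\leq i\leq s$. We view each pair as an edge joining two directions, and call the unpaired tokens \emph{spare}.

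A set of tokens determines the sides of an array, the $j$th side being the product of its primes in direction $j$. By Lemma \ref{lem:prod}, it suffices to partition the tokens into sets that carry regular designs whose numbers of levels have product $q$. A spare token carries a constant array. For odd $p$, a pair of $p$-tokens carries an $I_2(p,p;p)$. Only the pairs of $2$-tokens remain to be dealt with.

\textbf{Case I:} $4\mid q$. Split these pairs into sets of two or three. If the edges of such a set form a bipartite multigraph, the set carries a design with $4$ or $8$ levels by Lemmas \ref{lem:field} and \ref{lem:group}. Otherwise they form a triangle, and Lemma \ref{lem:triangle} applies.

\textbf{Case II:} $q\equiv2\pmod4$. There is one pair of $2$-tokens, say in directions $1$ and $2$. Choose any token in direction $3$, and let $p$ be its prime. If it is spare, the three tokens together carry an $I_2(2,2,p;2)$ by Lemma \ref{lem:tiles}.

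Otherwise $p$ is odd and the token belongs to a pair, which we combine with the pair of $2$-tokens. The two edges form a bipartite graph. If $p\geq5$, the four tokens carry a design with $2p$ levels, by Lemma \ref{lem:group} applied to an $I_2(2p,2p;2p)$ from Theorem \ref{thm:RC}. If $p=3$, the sides are $(6,2,3)$, $(2,6,3)$ or $(2,2,3,3)$, and we use Lemmas \ref{lem:six}(a) and \ref{lem:group}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $k=2$]
Let $q^2\mid N$, and take $a_1,\dots,a_d$ and the core $(\bn';c)$ from Lemma \ref{lem:core}. If there is an array of type $I_2(\bn';c)$, we are done by Lemma \ref{lem:konig} and Corollary \ref{cor:shift}.

Otherwise, by Theorem \ref{thm:regular}, we may reorder the directions so that $n_j'=1$ for $j\geq3$ and one of the cases below holds. By Lemma \ref{lem:konig} and Theorem \ref{thm:shift}(A), it is enough to find an array $H$ of type $I_2(a_1n_1',\dots,a_dn_d';c)$ whose boxes are factorial designs. The boxes form an $a_1\times\dots\times a_d$ grid.

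\textbf{Case I:} $c=n_1'=n_2'=6$. If every $a_j=1$, we are in exception (ii). So let $a_j\geq2$. Fill each line of boxes in direction $j$ with the blocks from Lemma \ref{lem:six}(b), taking $r=a_j$ and transposing the blocks if $j=1$. A layer meets such a line in a union of full rows, of columns, or of blocks of the $6\times6a_j$ array. Hence $H$ is regular.

\textbf{Case II:} $c=n_1'=2$ and $n_2'=2r$ with $r$ odd. Cut each box into $r$ tiles. Lemma \ref{lem:tiles} with $(b_1,\dots,b_d)=(a_1,ra_2,a_3,\dots,a_d)$ gives $H$, unless all $b_j$ are odd, $b_j=1$ for $j\geq3$, and $b_1=1$ or $b_2=1$.

In this last situation $d=2$. Up to transposition, we need an array of type $E_2(2,2ra^2;2a)$ with $a$ and $r$ odd. If $a=1$, this is exception (i). If $a\geq3$, we construct it directly. For $b\in[ra]$ and $y\in\Z_{2a}$, take a column with entries
\[
(y,\ y+2b)\quad\text{and}\quad(y+1,\ y+2b+2).
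\]
Both rows are balanced. The two entries in a column differ in both coordinates, since $2a>2$. The differences $2b$ and $2b+1$ cover each residue modulo $2a$ exactly $r$ times, so every vector occurs $r$ times.
\end{proof}

\section{The case $k\geq3$}

With three or more factors, the core is never an exception.

\begin{theorem}\label{thm:three}
If $k\geq3$ and $(\bn;q)$ is admissible, there is a nearly resolvable array of type $I_k(\bn;q)$.
\end{theorem}

\begin{proof}
Fix a prime $p$, and let $s=v_p(q)$, $e_j=v_p(n_j)$ and $e=\sum e_j$. We construct an array of type $I_k(p^{e_1},\dots,p^{e_d};p^s)$. If $s=0$ we use the constant array, and if $p^s=2$ we use Lemma \ref{lem:binary}.

Suppose that $p^s\geq3$. The directions can be split into two groups, each with exponent sum at least $s$. Indeed, if some $e_j\geq s$, let direction $j$ form a group by itself and use $e-e_j\geq s$. Otherwise take a minimal set of directions with sum at least $s$. Its sum is less than $2s$, and $e\geq3s$, so the remaining directions have sum greater than $s$. Lemmas \ref{lem:field} and \ref{lem:group} now give an array that is resolvable in every direction.

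Take the product of these arrays over all primes dividing $N$. Only the array for $p=2$ can fail to be resolvable, and it fails in at most one direction. By Lemma \ref{lem:prod}, the product is nearly resolvable.
\end{proof}

Applying Theorem \ref{thm:three} to the core from Lemma \ref{lem:core}, and then Corollary \ref{cor:shift}, completes the proof of Theorem \ref{thm:main}.

\section{Mixed levels}

\begin{proof}[Proof of Theorem \ref{thm:square}]
Let $\lambda=n^d/(q_1\cdots q_k)$. We apply Theorem \ref{thm:main} to $d$ factors at $n$ levels, in an array with sides $q_1,\dots,q_k,\lambda$, omitting the last side if $\lambda=1$. An exception arises only if $d=k=2$, $\lambda=1$ and $q_1=q_2=n\in\{2,6\}$. In every other case we obtain a bijection
\[
\Phi:[q_1]\times\dots\times[q_k]\times[\lambda]\longrightarrow[n]^d.
\]
For all $i\leq k$, $j\leq d$, $\ell\in[q_i]$ and $x\in[n]$, the number of points $z$ with $z_i=\ell$ and $\Phi_j(z)=x$ is $\lfloor n^{d-1}/q_i\rfloor$ or $\lceil n^{d-1}/q_i\rceil$. Place $(z_1,\dots,z_k)$ in cell $\Phi(z)$. Every vector occurs $\lambda$ times, and the numbers just described are the frequencies of the levels in the layers.
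\end{proof}

To pass from squares to rectangles, we use a one-directional form of Theorem \ref{thm:shift}.

\begin{lemma}\label{lem:widen}
Suppose there is an array $H$ of type $E(m,n;c_1,\dots,c_k)$, where each $c_i$ divides $n$. Then for all $b_0,\dots,b_k\geq1$ there is an array of type $E(m,nb_0b_1\cdots b_k;c_1b_1,\dots,c_kb_k)$.
\end{lemma}

\begin{proof}
For each column of $H$, factor $i$ and level $\ell$, number the cells of the column with $H_i=\ell$ consecutively from $0$. Let $t_i(x,y)$ be the number of cell $(x,y)$. In row $x$ and column $(y,z_0,\dots,z_k)$, where $z_i\in\Z_{b_i}$, give factor $i$ the level $(H_i(x,y),\,z_i+t_i(x,y))$.

As $z$ varies, the second components run through all possible $k$-tuples equally often. So we have a factorial design, and its rows are balanced because those of $H$ are. In a column of $H$, each level of $H_i$ occurs $f$ or $f+1$ times, where $f=\lfloor m/c_i\rfloor$. The new frequencies lie between $\lfloor f/b_i\rfloor$ and $\lceil(f+1)/b_i\rceil=\lfloor f/b_i\rfloor+1$.
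\end{proof}

The following arrays will replace the two missing squares.

\begin{lemma}\label{lem:starts}
Let $r\geq2$. There are arrays of the following types:
\begin{enumerate}
\item[(a)] $E(6,6r;6,6,r)$ and $E(6,6r;6r,6)$;
\item[(b)] $E(m,2r;2r,2)$, if $m\equiv2\pmod4$ and $2r\nmid m$;
\item[(c)] $E(m,2r;2,2,r)$, if $m\equiv2\pmod4$, $m\geq6$ and $r$ is odd.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the array from Lemma \ref{lem:six}(b), with blocks $b\in[r]$. The pair $(F_1,b)$ takes each value once in each row, and takes six distinct values in each column. Replacing $F_1$ by this pair gives the second array. For the first, add the factor $F_3=F_1+b\bmod r$, regarding $F_1\in[6]$ as an integer. It is balanced on rows, and takes six consecutive values on each column. Every vector $(F_1,F_2)$ occurs once in each block, and hence once with each level of $F_3$.

(b) Let $\phi(x)=x$ for $0\leq x\leq m-2$, and let $\phi(m-1)=m$. Since $m\bmod 2r$ is even and non-zero, $\phi$ is equitable modulo $2r$. It takes $m/2-1$ odd values and $m/2+1$ even values, and both of these numbers are even. Choose $\psi:[m]\to\Z_2$ balanced on the set where $\phi$ is odd and on the set where $\phi$ is even. In row $x$ and column $y\in\Z_{2r}$, place
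\[
(y+\phi(x)\bmod 2r,\ \ y+\psi(x)\bmod2).
\]
The rows are balanced and the columns are equitable. Each level $\ell$ of the first factor occurs once in row $x$, together with the level $\ell+\psi(x)-\phi(x)$ of the second. Since $\psi-\phi$ is balanced modulo $2$, we have a factorial design.

(c) Group the columns into pairs indexed by $b\in\Z_r$. Let \emph{slot} $(x,b)$ consist of the two cells in row $x$ and pair $b$. Put $F_3=x+b$ on this slot, so that $F_3$ is balanced on rows and equitable on columns. The values of $(F_1,F_2)$ in each slot will form one of the sets
\[
\alpha=\{00,11\},\quad\beta=\{01,10\},\quad\gamma=\{00,01\},\quad\gamma'=\{10,11\}.
\]
Let $\xi(0),\dots,\xi(r-1)$ be the sequence $2,0,2,0,\dots,2,0,1$. Then $b\mapsto b+\xi(b)$ permutes $\Z_r$, and $\xi(b)\neq\xi(b+1)$ for all $b\in\Z_r$. Put $\gamma$ in the slots $(\xi(b),b)$ and $\gamma'$ in the slots $(\xi(b+1),b)$. Fill the remaining slots with $\alpha$ in rows $0,\dots,m/2$, and with $\beta$ in the other rows.

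Each row contains $\gamma$ and $\gamma'$ equally often, so it is balanced. Each level of $F_3$, and each pair of columns, has one $\gamma$, one $\gamma'$, and $m/2-1$ each of $\alpha$ and $\beta$. The statement for $F_3$ shows that we have a factorial design. Within each pair of columns, order half of the $\alpha$'s each way and half of the $\beta$'s each way; this is possible since $m/2-1$ is even. Order $\gamma$ as $(00,01)$ and $\gamma'$ as $(11,10)$. Then $F_1$ and $F_2$ are balanced on both columns.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oneside}]
Let $g=\gcd(m,n)$. We first find factorizations $q_i=c_ia_ib_i$, and integers $a_0,b_0$, such that
\[
c_ia_i\mid g,\qquad c_1\cdots c_k\mid g^2,\qquad m=ga_0a_1\cdots a_k,\qquad n=gb_0b_1\cdots b_k.
\]
Fix a prime $p$, and let $\mu=v_p(m)$, $\nu=v_p(n)$, $w=\min\{\mu,\nu\}$ and $s_i=v_p(q_i)\leq\nu$. Choose integers $0\leq u_i\leq\min\{s_i,w\}$ whose sum is as large as possible subject to being at most $2w$. If the sum is $2w$, then $\sum(s_i-u_i)\leq\mu+\nu-2w=|\mu-\nu|$. Otherwise $u_i=\min\{s_i,w\}$ for all $i$ and at most one $s_i$ exceeds $w$, so $\sum(s_i-u_i)\leq\nu-w\leq|\mu-\nu|$. Assign $p^{u_i}$ to $c_i$. Assign $p^{s_i-u_i}$ to $a_i$ if $\mu>\nu$, and to $b_i$ otherwise. This gives the required factorizations.

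Suppose there is an array of type $E(g,g;c_1,\dots,c_k)$. The transpose of Lemma \ref{lem:widen} gives one of type $E(m,g;c_1a_1,\dots,c_ka_k)$, and Lemma \ref{lem:widen} itself then gives the required array. If at most one $c_i$ exceeds $1$, the square exists by using $x+y\bmod c_i$. By Theorem \ref{thm:square}, we may therefore assume that $g\in\{2,6\}$ and $(c_1,\dots,c_k)=(g,g,1,\dots,1)$. In particular $a_1=a_2=1$.

We now start from a larger array that already accounts for a divisor $r>1$ of some $a_i$ or $b_i$, and finish with Lemma \ref{lem:widen} as before. When the starting array has a third factor, this factor becomes factor $i$ if $i\geq3$ and is deleted if $i=0$.

\textbf{Case I:} $g=6$. If $m>6$, choose $r=a_i>1$ and start from the transpose of an $E(6,6r;6,6,r)$. If $m=6<n$, choose $r=b_i>1$. Start from an $E(6,6r;6r,6)$ if $i\in\{1,2\}$, and from an $E(6,6r;6,6,r)$ otherwise; no further rows are needed. If $m=n=6$, we are in exception (ii).

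\textbf{Case II:} $g=2$. If $4\mid m$, some $a_i$ is even, and we start from an $I_3(4,2;2)$. So let $m\equiv2\pmod4$. Then $a_1=\dots=a_k=1$, and we start from an array that already has $m$ rows.

If $b_1>1$ or $b_2>1$, call this number $r$. It divides $n/2$ and so is coprime to $m/2$; hence Lemma \ref{lem:starts}(b) applies. Otherwise $q_1=q_2=2$. If $4\mid n$, some $b_i$ is even, and we start from an $I_3(m,4;2)$, which exists by Theorem \ref{thm:RC}. If $n\equiv2\pmod4$, then outside exception (i) we have $m,n\geq6$. Some $r=b_i$ is then odd and greater than $1$, and Lemma \ref{lem:starts}(c) applies.
\end{proof}

\end{document}
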